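# Exactly Unbiased Goodness-of-Fit Tests: Universal Debiasing and Minimax Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A goodness-of-fit test is biased if some alternative is rejected less often than the null. Pearson's chi-squared test and its $U$-statistic modifications can have this defect when the null is not uniform. We study the cost of removing it exactly, in finite samples and against every alternative. We first show that any test of any simple null hypothesis can be replaced by an unbiased test that attains the same error probabilities with $(1+o(1))n+5$ observations in place of $n$. The $o(1)$ term vanishes with the error probabilities and does not depend on the sample space, the null, the alternatives or the test. We then show that, at any fixed level, unbiased tests asymptotically attain the local minimax risk of multinomial goodness-of-fit, including its constant, uniformly over all nulls and all dimensions. Lower bounds show that a small loss is unavoidable in both results.

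## 1 Introduction

Let $X_1,\ldots,X_n$ be independent observations on the bins $\{1,\ldots,d\}$, with an unknown probability vector $\pi$ in the simplex $\Omega$. For a given $\pi_0\in\Omega$, we wish to test
$$
H_0:\pi=\pi_0\quad\text{versus}\quad H_1:\pi\ne\pi_0 .
$$
A test is a function $\phi$ of the data with values in $[0,1]$, which gives the probability of rejection. Its size is $\mathbb E_{\pi_0}[\phi]$, and it has level $\alpha$ if its size is at most $\alpha$. It is *unbiased* if
$$
\mathbb E_\pi[\phi]\ge \mathbb E_{\pi_0}[\phi]\quad\text{for every }\pi\in\Omega. \tag{1}
$$

Pearson's test satisfies (1) when $\pi_0$ is uniform (Cohen and Sackrowitz, 1975). For other nulls its power can fall far below its size, especially when the counts are sparse (Haberman, 1988). Zelterman (1987) and Kim (2018) correct the statistic so that its expectation is smallest under the null. Kim shows that suitably weighted $U$-statistics of this kind attain the global minimax rate, but also points out that correcting the expectation need not give an unbiased test.

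This leaves the question of how much power must be given up to obtain (1). The constraint involves every alternative, including those arbitrarily close to the null, so a limit theorem for a test statistic does not settle it. We show that the loss is asymptotically negligible. For small error probabilities, the reason has nothing to do with the multinomial model.

**Main results.** We prove the following.

1. *Universal debiasing (Sections 2 and 3.1).* Consider any simple null on any sample space, with any set of alternatives. If both error probabilities are at most $\delta$, then requiring unbiasedness multiplies the sample complexity by at most $1+O(\sqrt\ell)$, apart from five additional observations. Here $\ell=\log\log(1/\delta)/\log(1/\delta)$, and the implied constant is absolute.
2. *A lower bound (Section 3.2).* The factor can exceed $1+\ell$, even with two bins.
3. *Minimax optimality at a fixed level (Section 4).* Let $R_n(\epsilon,\pi_0)$ be the local minimax risk at $\ell_1$ distance $\epsilon$, and let $R_n^{\rm u}$ be the same risk among unbiased tests. For every $\eta\in(0,1)$,
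$$
R_n^{\rm u}\big((1+\eta)\epsilon+C/n,\ \pi_0\big)\le R_n(\epsilon,\pi_0)+\eta
$$
for all $n,d,\pi_0,\epsilon$, where $C$ depends only on $\eta$ and the level. The term $C/n$ cannot be omitted.

**Related work.** The closest earlier result is that of Cohen and Sackrowitz (1975), who prove unbiasedness of a family of tests under the uniform null; see also Rinott (1973). Their result depends on the permutation symmetry of that null. Lehmann (1951) obtains unbiased and consistent nonparametric tests by dividing the sample into groups. McCormack (2025) characterizes the multinomial hypotheses that admit a nontrivial unbiased test, and studies the smallest sample size at which one exists.

Local minimax rates, without the constraint (1), are due to Valiant and Valiant (2017), Balakrishnan and Wasserman (2019) and Chhor and Carpentier (2022). Sharp constants have been studied for the uniform null by Gupta and Price (2022) and Kipnis (2023, 2026), and for general nulls in a large deviation limit by Dang et al. (2023).

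Known devices already reconcile unbiasedness with optimal *rates*. One can reduce to a uniform null (Goldreich, 2020), or use the grouping device (2) below. Both can lose a constant factor. To our knowledge, it was not known that this factor can be removed.

**Outline.** Section 2 gives the basic construction, which removes bias using two additional observations. Section 3 derives the universal upper bound and the lower bound. Section 4 treats the multinomial minimax problem, and Section 5 discusses what remains open. The proofs are in Appendix A.

## 2 Removing Bias with Two Additional Observations

In this section and the next, the observations are i.i.d. from a distribution $P$ on an arbitrary measurable space $\mathcal X$, and the null is $P=P_0$. We write $\beta_\phi(P)=1-\mathbb E_P[\phi]$ for the type II error. A test is unbiased if $\mathbb E_P[\phi]\ge\mathbb E_{P_0}[\phi]$ for *every* distribution $P$ on $\mathcal X$. A test may use auxiliary random variables, which can always be integrated out.

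We use two elementary facts.

- **(F.1)** If $\psi$ is unbiased, so is $c+(1-c)\psi$ for $c\in[0,1]$. Hence the size can be raised to any larger value without lowering the power.
- **(F.2)** If two unbiased tests use independent samples, the test that rejects when either one rejects is unbiased.

There is a simple way to remove bias by doubling the sample, in the spirit of Lehmann (1951). Let $\phi_1,\phi_2\in\{0,1\}$ be the decisions of a test $\phi$ of size $a\le1/2$ on two independent samples, and put
$$
\psi=a+\frac{(\phi_1-a)(\phi_2-a)}{1-a}. \tag{2}
$$
Then $\psi\in[0,1]$, and its power is $a+(\mathbb E_P[\phi]-a)^2/(1-a)$. So $\psi$ is unbiased with size $a$. It equals one when $\phi_1=\phi_2=1$, which gives $\beta_\psi\le2\beta_\phi$.

The next theorem replaces the second sample by two observations. Put $C_0=1$ and $C_k=4(k+2)(k+1)C_{k-1}$.

**Theorem 2.1 (Two additional observations).** *Let $k\ge0$ and $a>0$, and let $E\subset\mathcal X^k$ be measurable with $P_0^k(E)\le a$. There is an unbiased test $\psi$ based on $k+2$ observations, of size $\min\{1,C_ka\}$, such that $\psi(x)=1$ whenever*
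$$
(x_{i_1},\ldots,x_{i_k})\in E\quad\text{for all distinct }i_1,\ldots,i_k\in\{1,\ldots,k+2\}.
$$

The test sets aside the observation that gives the least evidence against the null and recurses on the others. It also lets each observation trigger a rejection independently, with a probability chosen to make $P_0$ a stationary point of the power. Both operations leave the remaining observations conditionally i.i.d., which allows the recursion. Hölder's inequality then shows that the stationary point is a global minimum.

**Remark 2.1.** Randomization cannot be avoided. For given $n$ and $d$ there are finitely many nonrandomized multinomial tests, and each has a polynomial power function. The critical points of a nonconstant polynomial form a Lebesgue null set. Thus, for almost every $\pi_0$, no nonrandomized test with nonconstant power is unbiased. This covers every choice of weights and critical value in the $U$-statistic tests of Kim (2018).

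## 3 The Price of Unbiasedness

### 3.1 A universal upper bound

We apply Theorem 2.1 to blocks of observations. Two further blocks reduce both error probabilities enough to absorb the constant $C_k$. For an integer $K\ge5$, define
$$
F_K(x)=(2K)^{2K}x^{1+1/K}.
$$

**Theorem 3.1 (Universal debiasing).** *Let $\phi$ be any test of level $\alpha\in(0,1)$ based on $n$ observations, and let $K\ge5$. There is an unbiased test $\psi$ based on $n+5\lceil n/(K-4)\rceil$ observations such that*
$$
\mathbb E_{P_0}[\psi]\le F_K(\alpha)\quad\text{and}\quad \beta_\psi(P)\le F_K\big(\beta_\phi(P)\big)\ \text{ for every }P .
$$

The test $\psi$ depends only on $\phi$, $P_0$, $\alpha$ and $K$. No class of alternatives has to be specified.

Now let $\mathcal H$ be any set of alternatives. Let $n^*(\alpha,\beta)$ be the smallest sample size at which some level $\alpha$ test has type II error at most $\beta$ throughout $\mathcal H$. Define $n^{\rm u}(\alpha,\beta)$ in the same way for unbiased tests. These must be unbiased against all distributions, including those outside $\mathcal H$. Write
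$$
\delta=\max\{\alpha,\beta\},\qquad L=\log(1/\delta),\qquad \ell=(\log L)/L .
$$

**Corollary 3.1 (Sample complexity).** *For every $\mathcal X$, $P_0$ and $\mathcal H$, and all $\alpha,\beta>0$ with $L\ge120$,*
$$
n^*(\alpha,\beta)\le n^{\rm u}(\alpha,\beta)\le\Big(1+\frac{5}{\lfloor \ell^{-1/2}\rfloor-4}\Big)\,n^*(\alpha,\beta)+5 .
$$
*The factor in parentheses is $1+(5+o(1))\sqrt\ell$ as $\delta\to0$.*

The error probabilities may tend to zero arbitrarily slowly, and the problem may change along the sequence. So whenever $n^*\to\infty$ and $\delta\to0$, any sharp constant for $n^*$ is also the sharp constant for $n^{\rm u}$.

**Example 3.1 (Error exponents).** Suppose that tests $\phi_n$ have size at most $e^{-na+o(n)}$, with $a>0$, and type II error at most $e^{-nb(P)+o(n)}$ at each $P$. Apply Theorem 3.1 with $K\to\infty$ slowly. This gives unbiased tests with the same exponent $a$ and the same exponents $b(P)$, simultaneously for all $P$.

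### 3.2 A lower bound

The factor in Corollary 3.1 cannot be replaced by one, and it cannot approach one faster than $\ell$.

**Theorem 3.2 (Lower bound).** *For every $\delta\in(0,1/e)$ and $n\ge1$, there are a null and an alternative on two bins for which*
$$
n^*(\delta,\delta)\le n\quad\text{and}\quad n^{\rm u}(\delta,\delta)>(1+\ell)\,n .
$$

The obstruction is a bin with very small but positive null probability. An unrestricted test can reject after one visit to this bin, whereas an unbiased test has to wait for a second visit.

## 4 Minimax Optimality

We return to the multinomial model and fix the level $\alpha\in(0,1)$. As in Kim (2018), the local minimax risk is
$$
R_n(\epsilon,\pi_0)=\inf_{\phi}\ \sup\big\{\beta_\phi(\pi):\pi\in\Omega,\ \|\pi-\pi_0\|_1\ge\epsilon\big\}.
$$
The infimum is over level $\alpha$ tests, and an empty supremum is zero. Let $R_n^{\rm u}(\epsilon,\pi_0)$ be the infimum over unbiased level $\alpha$ tests. Clearly $R_n\le R_n^{\rm u}$.

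**Theorem 4.1 (Local minimax optimality of unbiased tests).** *For all $\alpha,\eta\in(0,1)$ there is a constant $C=C(\alpha,\eta)$ such that, for every $n$, $d$, $\pi_0\in\Omega$ and $\epsilon>0$,*
$$
R_n^{\rm u}\big((1+\eta)\epsilon+C/n,\ \pi_0\big)\le R_n(\epsilon,\pi_0)+\eta .
$$

Taking the supremum over $\pi_0$ gives the same inequality for the global minimax risk. No relation between $n$ and $d$ is assumed. The theorem therefore covers fixed $d$, the Gaussian and Poisson regimes of Kim (2018), and nulls in which these regimes occur together.

**Remark 4.1.** The term $C/n$ is needed. Take $\pi_0=(p_0,1-p_0)$ and $\epsilon=2\lambda/n$, let $p_0\downarrow0$, and then let $n\to\infty$. We show in Appendix A.3 that
$$
R_n(\epsilon,\pi_0)\le(1-\alpha)e^{-\lambda}+o(1),\qquad R_n^{\rm u}(\epsilon,\pi_0)\ge(1-\alpha)(1+\lambda)e^{-\lambda}-o(1). \tag{3}
$$
For every fixed $\lambda>0$, the inequality of Theorem 4.1 without $C/n$ thus fails when $\eta$ is small.

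The proof of Theorem 4.1 does not evaluate $R_n$. It compares both risks with those of a stratified experiment, in which we observe finitely many independent vectors
$$
Y_b\sim\text{Multinomial}(n_b,p_b).
$$
The null is that $p_b=u_b$ for every stratum $b$. Given weights $q_b\ge0$, put $\|p-u\|_q=\sum_bq_b\|p_b-u_b\|_1$. We consider sequences of such experiments that satisfy the following condition.

- **(S)** Every $u_b$ is uniform, with at most one exception $b=*$. The exceptional stratum has a bounded number of bins, and $n_*\min_ju_{*,j}\to\infty$.

**Proposition 4.1 (Stratified experiments).** *Assume (S). Suppose that there are level $\alpha$ tests with type II error at most $R$ on $\{p:\|p-u\|_q\ge\rho\}$, where $R$, $\rho$ and $q$ may vary along the sequence. Then there are unbiased level $\alpha$ tests with type II error at most $R+o(1)$ on the same set.*

To reach this experiment, we group bins with nearly equal null probabilities, following Batu et al. (2001). We then discard a small random fraction of the observations to make each group exactly uniform, a device related to the filters of Goldreich (2020).

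## 5 Summary and Discussion

We have shown that exact unbiasedness has no first-order cost in two settings: every simple null hypothesis when the error probabilities are small, and every multinomial null at a fixed level when $n\epsilon\to\infty$.

Several questions remain. The worst-case relative cost lies between the orders $\ell$ and $\sqrt\ell$, and we have not closed this gap. The constants in Theorem 3.1 are too large for practical use. The constant in Theorem 4.1 comes from a compactness argument, and we make no claim that our tests can be computed efficiently. Finally, composite nulls will need further assumptions, since they may admit no nontrivial unbiased test (McCormack, 2025).

## Appendix A: Proofs

### A.1 Proof of Theorem 2.1

We use induction on $k$, for all $P_0$, $E$ and $a$ simultaneously. For $k=0$, take $\psi\equiv\min\{1,a\}$. The space $\mathcal X^0$ has one point, so a nonempty $E$ forces $a\ge1$.

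Let $k\ge1$, $m=k+2$ and $c=2C_{k-1}a$, so that $C_ka=2m(m-1)c$. If $C_ka\ge1$, take $\psi\equiv1$. We may thus assume that $m(m-1)c<1/2$.

**Part (i): Auxiliary functions.** On $[0,1]$ define
$$
W(s)=(1-cs^{-k})_+,\qquad D(s)=W(1)-\int_s^1t^{m-1}\,dW(t),
$$
with $W(0)=0$. Both functions are continuous, nondecreasing and at most one. Integration by parts gives
$$
D(0)=\int_0^1(m-1)t^{k}W(t)\,dt\ge1-(m-1)c>0 .
$$
Put
$$
\bar D=\int_0^1D(s)\,ds=W(1)-\int_0^1t^m\,dW(t),\qquad g(s)=\frac{D(0)}{D(s)},\qquad \tau=\frac{D(0)}{\bar D}.
$$
Then $0<g\le1$ and $\tau^k\ge D(0)^k\ge1-k(m-1)c\ge1/2$.

**Part (ii): Scores.** Let $E_x=\{y\in\mathcal X^{k-1}:(x,y)\in E\}$ and $e(x)=P_0^{k-1}(E_x)$. Attach to an observation $X$ an independent uniform variable $\xi$ on $(0,1)$. Define
$$
V(x,\xi)=P_0\{e>e(x)\}+\xi\,P_0\{e=e(x)\},\qquad G(s)=\frac1{\bar D}\int_0^sD(t)\,dt,\qquad S=G^{-1}(V).
$$
Under the null, $V$ is uniform, so $S$ has density $D/\bar D$. Markov's inequality gives $e(x)V(x,\xi)\le a$, and we have $G(s)\ge\tau s$. Hence
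$$
e(x)\,\tau\,S(x,\xi)\le a\quad\text{for every }(x,\xi). \tag{4}
$$

For $s>0$ let
$$
Q_s(B)=\frac1{\tau s}\,\mathbb E_{P_0}\big[I(X\in B)\,g(S)\,I(S\le s)\big].
$$
This is a probability measure because $gD/\bar D=\tau$, and it satisfies $Q_s\le P_0/(\tau s)$. If $S(x,\xi)=s>0$, then (4) yields
$$
Q_s^{k-1}(E_x)\le a(\tau s)^{-k}\le2as^{-k}.
$$
Apply the induction hypothesis to $Q_s$, $E_x$ and $2as^{-k}$. It gives a test $\psi_{x,s}$ on $m-1$ observations that is unbiased for the null $Q_s$ and has size $1-W(s)$. Set $\psi_{x,0}\equiv1$.

**Part (iii): The test.** Compute the scores $S_1,\ldots,S_m$. Let $i^*$ maximize $(S_i,\xi_i)$ in lexicographic order; this index is almost surely unique. Accept the null with probability
$$
\big\{1-\psi_{X_{i^*},S_{i^*}}\big((X_i)_{i\ne i^*}\big)\big\}\prod_{i=1}^mg(S_i). \tag{5}
$$
Call this test $\psi$. If all $k$-tuples with distinct indices lie in $E$, then all $(k-1)$-tuples of the remaining observations lie in $E_{X_{i^*}}$. In that case (5) vanishes, as required.

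The functions in Part (i) are explicit in $(k,a)$, and the other objects are obtained from $P_0$ and $E$ by integration. The induction therefore also gives joint measurability of $\psi$ in the data and in any parameter on which $(P_0,E,a)$ depends measurably. This justifies the use of $\psi_{x,s}$ in (5).

**Part (iv): Unbiasedness.** Fix any $P$, and fix $(x,\xi)$ with score $s$. Weight an independent copy $(X',\xi')$, with $X'\sim P$, by $g(S')I\{(S',\xi')<(s,\xi)\}$. Let $w(x,\xi)$ be the expected weight, and let $P_{x,\xi}$ be the normalized weighted law of $X'$, chosen arbitrarily if $w(x,\xi)=0$. Then
$$
\beta_\psi(P)=m\iint g(s)\,w(x,\xi)^{m-1}\,\beta_{\psi_{x,s}}(P_{x,\xi})\,dP(x)\,d\xi .
$$
By the induction hypothesis, $\beta_{\psi_{x,s}}(P_{x,\xi})\le W(s)$. Equality holds when $P=P_0$, since then $P_{x,\xi}=Q_s$ for $s>0$. Therefore
$$
\beta_\psi(P)\le M(P):=\mathbb E_P\Big[W\big(\max_iS_i\big)\prod_{i=1}^mg(S_i)\Big],\quad\text{with equality at }P_0. \tag{6}
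$$

Let $H(t)=\mathbb E_P[g(S)I(S\le t)]$. By Fubini's theorem and the identity $gD\equiv D(0)$,
$$
M(P)=W(1)H(1)^m-\int_0^1H^m\,dW,\qquad D(0)=W(1)H(1)-\int_0^1H(t)\,t^{m-1}\,dW(t).
$$
We apply Hölder's inequality to the measure $dW$ together with one extra atom of unit mass, as in the proof of the Aczél–Popoviciu inequality:
$$
\begin{aligned}
M(P)^{\frac1m}\bar D^{\frac{m-1}m}+\int_0^1H(t)\,t^{m-1}\,dW(t)
&\le\Big(M(P)+\int_0^1H^m\,dW\Big)^{\frac1m}\Big(\bar D+\int_0^1t^m\,dW(t)\Big)^{\frac{m-1}m}\\
&=W(1)H(1).
\end{aligned}
$$
It follows that $M(P)\le D(0)^m/\bar D^{m-1}=\tau^m\bar D$. Under the null, $H(t)=\tau t$, and so $M(P_0)=\tau^m\bar D$. Together with (6), this shows that $\beta_\psi(P)\le\beta_\psi(P_0)$.

Finally, the size of $\psi$ is
$$
1-D(0)^m/\bar D^{m-1}\le1-D(0)^m\le m(m-1)c\le C_ka .
$$
We raise it to $C_ka$ by (F.1). ∎

### A.2 Proof of Theorem 3.1 and Corollary 3.1

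We use the Loomis–Whitney inequality for product measures (Finner, 1992) in the following form. Let $j\ge1$, and draw $j+1$ i.i.d. variables from a distribution $Q$. For any measurable set $B$ of $j$-tuples,
$$
\mathbb P\{\text{all }j+1\text{ leave-one-out subtuples lie in }B\}\le Q^j(B)^{1+1/j}. \tag{7}
$$

Let $b=\lceil n/(K-4)\rceil$ and $k=\lceil n/b\rceil$. Then $k+4\le K$ and $(k+4)b\le n+5b$. A *block* consists of $b$ observations and one independent uniform variable. The test $\phi$, including its randomization, is given by a rejection region $E_0$ of $k$-tuples of blocks.

Let $E_1$ be the set of $(k+1)$-tuples with at least one leave-one-out subtuple in $E_0$. Let $E_2$ be the set of $(k+2)$-tuples with every leave-one-out subtuple in $E_1$. The union bound and (7) give
$$
\begin{aligned}
\mathbb P_{P_0}(E_2)&\le\{(k+1)\alpha\}^{1+1/(k+1)}\le K^2\alpha^{1+1/K},\\
\mathbb P_P(E_2^c)&\le(k+2)\,\beta_\phi(P)^{1+1/k}\le K\beta_\phi(P)^{1+1/K}.
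\end{aligned}
$$

Apply Theorem 2.1 to $E_2$ on the space of blocks. The resulting test $\psi$ uses $k+4$ blocks. It is unbiased against all distributions of a block, and in particular against those induced by some $P$. Since $C_{k+2}\le(2K)^{2K-4}$, its size is at most $F_K(\alpha)$.

The test can accept only if one of the $(k+4)!/2\le K^{K-1}$ ordered $(k+2)$-tuples of distinct blocks lies outside $E_2$. Thus $\beta_\psi(P)\le K^K\beta_\phi(P)^{1+1/K}$, which proves the theorem.

For the corollary, take $K=\lfloor\ell^{-1/2}\rfloor$. When $L\ge120$, we have $K\ge5$ and $4K^2\le L$. Hence $K^2\log(4K^2)\le L$, which says that $F_K(x)\le x$ for all $x\le\delta$. ∎

### A.3 Proof of Theorem 3.2 and Remark 4.1

Fix $N\ge1$, and consider unbiased level $\alpha$ tests of $(p_0,1-p_0)$ based on $N$ observations, along a sequence $p_0\downarrow0$. By sufficiency, we may assume that they are functions of the count in the first bin. Along a subsequence they converge to a test $\psi$.

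Each power polynomial has zero derivative at its own $p_0$, so the power of $\psi$ has zero derivative at $0$. This means that $\psi(1)=\psi(0)\le\alpha$. The type II error of $\psi$ at $(p,1-p)$ is therefore at least
$$
(1-\alpha)(1-p)^N\Big(1+\frac{Np}{1-p}\Big). \tag{8}
$$

For Theorem 3.2, take $\alpha=\delta$, $p=1-\delta^{1/n}$ and $N=\lfloor(1+\ell)n\rfloor\ge n$. Since $p/(1-p)\ge L/n$ and $\delta^\ell=1/L$, the bound (8) is at least
$$
\delta\,(1-e^{-L})(1+L)/L>\delta .
$$
Thus $n^{\rm u}(\delta,\delta)>N$ for all small enough $p_0$. On the other hand, consider the test on $n$ observations that rejects when the first bin is occupied. Its size is at most $np_0\le\delta$, and its type II error is $\delta$.

For (3), take $N=n$ and $p=\lambda/n$ in (8) to obtain the second inequality. The first is given by the test that rejects when the first bin is occupied, and otherwise rejects with probability $\alpha-np_0$. ∎

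### A.4 Proof of Proposition 4.1

We use two published results.

- If $f$ is a Schur-convex function of a multinomial count vector, then $\mathbb E_p[f]$ is Schur-convex in $p$, and so is smallest at the uniform vector (Rinott, 1973).
- If $B$ is convex and symmetric about the origin, then $\mathbb P\{\mathcal N(t,I)\in B\}$ is largest at $t=0$ (Anderson, 1955).

Let $\mathcal H=\{p:\|p-u\|_q\ge\rho\}$. The unbiased level $\alpha$ tests form a compact convex set in a finite-dimensional space. Suppose that the proposition fails. By the minimax theorem, there are then $\gamma>0$, a subsequence, and finitely supported priors $\Pi$ on $\mathcal H$ for which every such test has average power below $1-R-5\gamma$. We may assume that $4\gamma<1-\alpha$.

**Part (i): No exceptional stratum.** Symmetrize $\Pi$ by permuting the bins independently within each stratum. The new prior is still supported on $\mathcal H$. By Muirhead's inequality, its mixture likelihood ratio is Schur-convex in each $Y_b$. So is the size $\alpha$ Neyman–Pearson test with constant randomization on ties.

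This test is unbiased, by Rinott's theorem applied to one stratum at a time. Its average power under the symmetrized prior is at least $1-R$. By invariance, it has the same average power under $\Pi$, which is a contradiction.

**Part (ii): Local coordinates.** We may now assume that the exceptional stratum has $h+1\ge2$ bins, with $h$ fixed. Give the space $\{x:\sum_jx_j=0\}$ the inner product $\sum_jx_jy_j/u_{*,j}$, and identify it isometrically with $\mathbb R^h$. Put
$$
Z=\frac{Y_*-n_*u_*}{\sqrt{n_*}},\qquad t=\sqrt{n_*}\,(p_*-u_*).
$$

The likelihood ratio $L_t$ of this stratum is a product of $n_*$ i.i.d. factors of the form $1+t_j/(u_{*,j}\sqrt{n_*})$, where $j$ is the observed bin. Under the null, each factor has mean one and variance $|t|^2/n_*$. It differs from one by at most $|t|/\sqrt{n_*\min_ju_{*,j}}$. Hence, uniformly for bounded $t$,
$$
\mathbb E_u\big|L_t-e^{\langle t,Z\rangle-|t|^2/2}\big|\to0,\qquad
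\sup_{B\text{ convex}}\big|\mathbb P_t(Z\in B)-\mathbb P\{\mathcal N(t,I)\in B\}\big|\to0. \tag{9}
$$
The first limit follows by expanding $\log L_t$, since both terms have bounded second moments. The second is Lindeberg's theorem, together with the fact that weak convergence to a nondegenerate normal law is uniform over convex sets (Ranga Rao, 1962).

Eventually $\max_jp_{*,j}/u_{*,j}\le1+|t|$ for every $p_*$. The variable $\langle Z,t/|t|\rangle$ then has mean $|t|$ and variance at most $1+|t|$. Also $\mathbb E_u|Z|^2=h$. By Chebyshev's inequality, there are constants $r<r'$ such that
$$
\mathbb P_u(|Z|>r)\le\gamma\alpha,\qquad \mathbb P_t(|Z|\le r)\le\gamma\ \text{ whenever }|t|>r'. \tag{10}
$$

**Part (iii): A symmetric test.** Condition $\Pi$ on $\{|t|\le r'\}$. If this set has no mass, take $\phi\equiv0$ below. Otherwise, symmetrize the conditioned prior by permutations within the uniform strata and by the reflection $t\mapsto-t$. Eventually the reflected parameters are valid probability vectors, and they belong to $\mathcal H$.

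Let $\Lambda$ be the resulting mixture likelihood ratio, with $L_t$ replaced by $e^{\langle t,Z\rangle-|t|^2/2}$. It is even and convex in $Z$, and Schur-convex in every other $Y_b$. Let $\phi$ be the size $\alpha$ test that rejects for large $\Lambda$, with constant randomization on ties. It has two properties:

- **(a)** It is Schur-convex in each $Y_b$ with $b\ne*$.
- **(b)** Given these $Y_b$, the function $1-\phi$ is a convex combination of indicators of symmetric convex sets of values of $Z$.

By the Neyman–Pearson lemma and (9), the average power of $\phi$ under the symmetrized prior is at least $1-R-o(1)$. Its power is invariant under the permutations. By (b) and (9), it is also invariant under the reflection, up to a uniform $o(1)$. The same lower bound therefore holds under the conditioned prior.

Put $\phi'=\max\{\phi,I(|Z|>r)\}$. This test also satisfies (a) and (b). By (10), its size is at most $(1+\gamma)\alpha$, and its average power under $\Pi$ is at least $1-R-\gamma-o(1)$.

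**Part (iv): Exact unbiasedness.** For $c\in\mathbb R^h$ with $\|c\|_1\le1/2$, define the test
$$
\psi=(1-3\gamma)\phi'+\gamma\alpha\,I(|Z|>1)+\gamma\alpha\Big(\frac12+\sum_{i=1}^hc_i\,\text{sign}(Z_i)\Big).
$$
It has level $\alpha$ and average power at least $1-R-4\gamma-o(1)$. It remains to choose $c$ so that $\psi$ is unbiased. By (a) and Rinott's theorem, we need only consider alternatives with $p_b=u_b$ for all $b\ne*$. For $|t|>r'$, the power is at least $(1-3\gamma)(1-\gamma)>\alpha$.

For any statistic $f$ with $|f|\le1$, the map $t\mapsto\mathbb E_u[fL_t]$ is a polynomial. At a complex point $t$, its modulus is at most
$$
(\mathbb E_u|L_t|^2)^{1/2}=(1+|t|^2/n_*)^{n_*/2}\le e^{|t|^2/2}.
$$
By Montel's theorem, the expectations of all terms of $\psi$ converge along a subsequence, locally uniformly and with all derivatives. By (9), their limits on $\mathbb R^h$ are as follows.

- The limit for $\phi'$ is smallest at $0$, by (b) and Anderson's theorem.
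- The limit for $I(|Z|>1)$ is a noncentral chi-squared tail probability. It has a unique minimum at $0$, with a positive definite Hessian there.
- The limit for $\text{sign}(Z_i)$ is $2\Phi(t_i)-1$, where $t_i$ is the $i$th coordinate in $\mathbb R^h$. The gradients of these $h$ functions at $0$ form a basis.

We can therefore choose $c\to0$ so that the gradient of $\mathbb E_t[\psi]$ at $0$ is exactly zero. The power functions then converge in $C^2$ on $\{|t|\le r'\}$ to a function with a unique, nondegenerate minimum at $0$. Eventually they are convex on a fixed ball around $0$, and they exceed their value at $0$ on the rest of $\{|t|\le r'\}$. Thus $\psi$ is unbiased, which is a contradiction. ∎

### A.5 Proof of Theorem 4.1

We begin with a version of the lower bound of Paninski (2008).

**Lemma A.1.** *Suppose that a level $\alpha$ test has power at least $\alpha+\eta$ whenever $\|\pi-\pi_0\|_1\ge\epsilon$. If there are $2k$ disjoint sets of bins, each of null mass at least $\tau>0$, then*
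$$
2k\tau\le\max\big\{\epsilon,\ (n^2\epsilon^4\tau/\eta^2)^{1/3}\big\}.
$$

*Proof.* Assume that $2k\tau>\epsilon$, and pair the sets. Within each pair, move mass $\epsilon/(2k)$ in an independent random direction, in proportion to $\pi_0$ within each set. The resulting alternative is at distance $\epsilon$. The chi-squared divergence of the mixture from the null satisfies
$$
1+\chi^2=\mathbb E\Big(1+\sum_{i=1}^k\sigma_iw_i\Big)^n\le\exp\Big(\frac{n^2}2\sum_{i=1}^kw_i^2\Big)\le\exp\Big(\frac{n^2\epsilon^4\tau}{(2k\tau)^3}\Big),
$$
where the $\sigma_i$ are independent random signs and $0\le w_i\le\epsilon^2/(2k^2\tau)$. The assumption on the power gives $\chi^2\ge4\eta^2$. The claim follows because $\log(1+4\eta^2)\ge\eta^2$. ∎

Both risks are nonincreasing in $\epsilon$. It thus suffices to prove the inequality without $C/n$ when $n\epsilon$ is at least some constant $C'(\alpha,\eta)$, and then take $C=2C'$. Suppose, to the contrary, that there is a sequence of instances with
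$$
n\epsilon\to\infty\quad\text{and}\quad R_n^{\rm u}((1+\eta)\epsilon,\pi_0)>R+\eta,\qquad R:=R_n(\epsilon,\pi_0). \tag{11}
$$
The constant test shows that $R<1-\alpha-\eta$. Let $\phi_0$ attain $R$, so that Lemma A.1 applies to it. Put $\theta=\eta/50$. All statements below hold far enough along the sequence.

**Part (i): Grouping the bins.** Let bin 1 have the largest null probability, and define
$$
\mu=1-\pi_{0,1}+\epsilon,\qquad \nu=n\mu\to\infty,\qquad \Gamma=n\epsilon^2/\mu .
$$
A greedy assignment splits the bins into two sets, each of null mass at least $(1-\pi_{0,1})/2$. Lemma A.1 then gives $1-\pi_{0,1}\le\max\{\epsilon,n\epsilon^2/\eta\}$, and hence $1/\Gamma\le2/(n\epsilon)+1/\eta$. Passing to a subsequence, we may assume that $\Gamma$ has a limit in $(0,\infty]$. In particular,
$$
\sqrt\nu=n\epsilon/\sqrt\Gamma=O(n\epsilon). \tag{12}
$$

Let $\tau_b=\mu(1-\theta)^b$. Let $J=O(\log\nu)$ be the least integer with $\tau_J\le\mu\nu^{-4}$. Define the groups
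$$
B_b=\{j\ge2:\tau_b<\pi_{0,j}\le\tau_{b-1}\}\quad(1\le b\le J),\qquad B_\infty=\{j\ge2:\pi_{0,j}\le\tau_J\},
$$
and write $m_b=\pi_0(B_b)$. Each of these masses is at most $\mu$.

**Part (ii): The smallest bins.** Put $\epsilon'=\epsilon-2m_\infty+4/n$. We claim that
$$
\beta_{\phi_0}(\pi)\le R+1/\nu\quad\text{if }\pi=\pi_0\text{ on }B_\infty\text{ and }\|\pi-\pi_0\|_1\ge\epsilon'. \tag{13}
$$
This is clear if $m_\infty=0$. Otherwise, make $\lceil\nu^3\rceil$ independent draws from $\pi_0(\cdot\mid B_\infty)$, and replace $\pi$ on $B_\infty$ by $m_\infty$ times their empirical distribution.

The selected bins have total null mass at most $\lceil\nu^3\rceil\tau_J\le2/n$. So the distance from $\pi_0$ increases by at least $2m_\infty-4/n$, and becomes at least $\epsilon$. A sample from this random alternative can be coupled to agree with a sample from $\pi$ unless one of the draws is used twice. That event has probability at most $\binom n2m_\infty^2/\nu^3\le1/\nu$, which proves (13).

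If $\epsilon'\le0$, then (13) at $\pi=\pi_0$ contradicts $R<1-\alpha-\eta$. Thus $\epsilon'>0$, and so $m_\infty\le\epsilon$.

**Part (iii): Testing the group totals.** Apply Lemma A.1 to the bins of $B_b$ with $k=\lfloor|B_b|/2\rfloor$, and use $m_b\le2(2k+1)\tau_b$. Since $\Gamma$ is bounded away from zero, there is a constant $c_1$ such that
$$
\sqrt{m_b/\mu}\le\sqrt{2\epsilon/\mu}+\min\big\{1,\ c_1\Gamma^{1/3}(1-\theta)^{b/6}\big\},\qquad 1\le b\le J.
$$
For a fixed integer $b_0\ge0$, let $\mathcal B=\{b_0+1,\ldots,J,\infty\}$. Then
$$
\frac{\sum_{b\in\mathcal B}\sqrt{m_b}}{\sqrt n\,\epsilon}\le(J+1)\sqrt{\frac2{n\epsilon}}+\frac1{\sqrt\Gamma}\sum_{b>b_0}\min\big\{1,\ c_1\Gamma^{1/3}(1-\theta)^{b/6}\big\}. \tag{14}
$$
The first term tends to zero by (12). If $\Gamma\to\infty$, the second is $O(\Gamma^{-1/2}\log\Gamma)$. If $\Gamma$ has a finite limit, the second is small when $b_0$ is large. So for any $\zeta>0$, we can fix $b_0$ such that (14) is eventually at most $\zeta$.

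Let $T(\pi)=\sum_{b\in\mathcal B}|\pi(B_b)-m_b|$. Let $\hat\pi$ be the empirical distribution of $s=\lfloor\theta n\rfloor$ observations, and reject when $T(\hat\pi)>\theta^2\epsilon/2$. Under the null, $\mathbb E[T(\hat\pi)]\le\sum_{b\in\mathcal B}\sqrt{m_b/s}$. By Markov's inequality, the size is at most $3\zeta\theta^{-5/2}$.

Now suppose that $T(\pi)\ge\theta^2\epsilon$. Bound $T(\hat\pi)$ from below by replacing each absolute value with multiplication by the sign of $\pi(B_b)-m_b$. The resulting linear statistic has mean $T(\pi)$ and variance at most $\{\sum_{b\in\mathcal B}m_b+T(\pi)\}/s$. By Chebyshev's inequality, the type II error is at most $8\zeta^2/\theta^5+8/(\theta^3n\epsilon)$.

Choose $\zeta$ small and apply (2). We obtain an unbiased test $\psi_1$, based on $2s$ observations, with
$$
\mathbb E_{\pi_0}[\psi_1]\le\theta\alpha,\qquad \beta_{\psi_1}(\pi)\le\theta\ \text{ whenever }T(\pi)\ge\theta^2\epsilon. \tag{15}
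$$

**Part (iv): The stratified experiment.** Merge bin 1 and $B_1,\ldots,B_{b_0}$ into one group $B_*$, of null mass $m_*$. Among $B_*,B_{b_0+1},\ldots,B_J$, call a group a *stratum* if $nm_b\ge\nu^{1/3}$. By (12), the other groups in this list have total null mass at most $(J+1)\nu^{1/3}/n=o(\epsilon)$.

For a stratum $b\ne*$, let $u_b$ be uniform on $B_b$ and put $q_b=|B_b|\tau_b$. If $B_*$ is a stratum, let $u_*=\pi_0(\cdot\mid B_*)$ and $q_*=m_*$. In both cases,
$$
\kappa_j:=q_bu_{b,j}/\pi_{0,j}\in[1-\theta,1]\quad\text{for }j\in B_b .
$$
Put $n_b=\lceil(1-5\theta)nq_b\rceil$. Condition (S) holds. Indeed, $B_*$ has at most $1+(1-\theta)^{-b_0}$ bins, and if it has more than one, each has null probability at least $\tau_{b_0}$.

To a parameter $p$ of this experiment, associate the distribution
$$
\pi^p=\pi_0+(1-6\theta)\sum_bq_b(p_b-u_b).
$$
A draw from $\pi^p$ comes from $p_b$ with probability $(1-6\theta)q_b$, and otherwise from a known distribution. We can therefore simulate $n$ draws from $\pi^p$ using the stratified data, substituting draws from $u_b$ if stratum $b$ runs out.

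By Chebyshev's inequality, the probability that some stratum runs out is $O(J\nu^{-1/3})=o(1)$. Under the null the simulation is exact. Applying $\phi_0$ and (13), we obtain a level $\alpha$ test with type II error at most $R+o(1)$ whenever
$$
\|p-u\|_q\ge\rho:=\epsilon'/(1-6\theta).
$$
Proposition 4.1 gives an unbiased level $\alpha$ test $\psi^\circ$ with the same property. Since $\theta<1/42$,
$$
\rho\le(1+7\theta)\epsilon'\le\epsilon-2m_\infty+8\theta\epsilon. \tag{16}
$$

**Part (v): Returning to the sample.** Use the remaining $n-2s$ observations. Retain an observation in bin $j$ of a stratum with probability $\kappa_j$, independently of the others. If stratum $b$ has at least $n_b$ retained observations, give the first $n_b$ to $\psi^\circ$. Otherwise give it $n_b$ fresh draws from $u_b$. Call the resulting test $\psi_2$.

Let $w_b=\sum_{j\in B_b}\kappa_j\pi_j$ and $p_{b,j}=\kappa_j\pi_j/w_b$, with $p_b=u_b$ if $w_b=0$. Condition on which observations are retained and on their strata. The inputs to $\psi^\circ$ are then independent samples, from $p_b$ or $u_b$ in stratum $b$. Under the null, $p_b=u_b$ for every $b$. Hence $\psi_2$ is unbiased and has level $\alpha$.

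Suppose that $\|\pi-\pi_0\|_1\ge(1+\eta)\epsilon$ and $T(\pi)<\theta^2\epsilon$. Let $\Delta_b$ be the restriction of $\pi-\pi_0$ to $B_b$, and let $\delta_b=|\pi(B_b)-m_b|$. The sum of $\delta_b$ over $\mathcal B\cup\{*\}$ is at most $2\theta^2\epsilon$. Call a stratum *good* if $\pi(B_b)\ge(1-\theta)m_b$. The other strata have total null mass at most $2\theta\epsilon$.

In a good stratum, the expected number of retained observations is at least $(1-4\theta)nq_b$. By Chebyshev's inequality, all good strata supply $n_b$ observations with probability $1-o(1)$, uniformly in $\pi$.

In any stratum, $w_bp_b-q_bu_b$ has entries $\kappa_j(\pi_j-\pi_{0,j})$, and $|w_b-q_b|\le\delta_b+\theta\|\Delta_b\|_1$. Therefore
$$
q_b\|p_b-u_b\|_1\ge(1-2\theta)\|\Delta_b\|_1-\delta_b .
$$
For every group that is not a good stratum, including $B_\infty$, we use $\|\Delta_b\|_1\le2m_b+\delta_b$. Summing gives
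$$
\begin{aligned}
\sum_{b\text{ good}}q_b\|p_b-u_b\|_1
&\ge(1-2\theta)\big\{(1+\eta)\epsilon-2m_\infty-4\theta\epsilon-o(\epsilon)\big\}-2\theta^2\epsilon\\
&\ge(1+\eta)\epsilon-2m_\infty-9\theta\epsilon\ \ge\ \rho,
\end{aligned}
$$
where the last step uses (16) and $\eta=50\theta$. Thus $\beta_{\psi_2}(\pi)\le R+o(1)$, uniformly over these $\pi$.

Finally, combine $\psi_1$ and $(1-\theta)\psi_2$ as in (F.2). The combined test uses $n$ observations, is unbiased, and has size at most $\theta\alpha+(1-\theta)\alpha=\alpha$. By (15) and the last bound, its type II error is at most $R+\theta+o(1)$ whenever $\|\pi-\pi_0\|_1\ge(1+\eta)\epsilon$. This contradicts (11) and completes the proof. ∎
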